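# The Price of the Step-Size Scheduling Dimension in Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba generates all step sizes of a layer from a signal of dimension $R$, the step-size scheduling dimension. Recent work reduces $R$ together with the state order, but its error bounds do not show whether a small $R$ can be offset by more state or more layers. We determine this trade-off. Consider reproducing a Mamba layer with $D$ channels and fixed state order, on all inputs of length $L$, by $\ell$ layers of scheduling dimension $r$ at logarithmic precision. For fixed $\ell\ge2$ and the usual scaling $R=\Theta(D)$, the worst-case factor by which the state must grow is

$$\min\{L,\;R/(r-1)\}^{1/\ell}$$

up to logarithmic factors, where $R/0=\infty$. There is thus a threshold at $r=2$. Every layer can be converted to dimension two, from its parameters alone, with only polylogarithmic dependence on the horizon. Passing from dimension two to one can cost $L^{1/\ell}$. Within a single layer, reducing $R$ by more than a logarithmic factor can require nearly as much memory as storing the input. The lower bounds allow arbitrary tokenwise maps and a separate gate for every state.

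## 1 Introduction

Selective state space models (SSMs) such as Mamba (Gu & Dao, 2024) decide at each token how much of each state to forget. In Mamba-1, every channel has its own step size, but all $D$ step sizes are computed from one vector $\rho_t\in\mathbb R^R$. The dimension $R$, called `dt_rank` in implementations, is therefore a bottleneck on the control of forgetting.

Anonymous (2026) proposes to reduce $R$ and the state order $N$ jointly, without calibration data. That work bounds the error of state selection and truncated SVD in one layer. It leaves open what scheduling dimension a task requires and how the two dimensions should be allocated across layers. A truncation bound cannot settle these questions, since a different model with more states or layers might recover what truncation loses.

We therefore ask how much state the *best* model of scheduling dimension $r$ needs to reproduce a given layer. This paper makes three contributions.

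- We give a calibration-free conversion of any Mamba layer to any scheduling dimension $r\ge2$. Two layers suffice, and the size depends only polylogarithmically on the horizon.
- We prove a lower bound at every fixed depth, which matches the construction when $R=\Theta(D)$. For $r=1$ it is tight for every $R\ge2$.
- We show that a single layer admits no such exchange. Once $r$ is below $R$ by a logarithmic factor, the state must grow almost linearly with the horizon.

## 2 Related Work

### 2.1 Reduction of Selective SSMs

Most methods reduce the state order using data (Chahine et al., 2026; Menezes & Kyrillidis, 2026). Anonymous (2026) also reduces the step-size map and uses only the parameters. Humphries & Midgley (2026) bound the effect of step-size perturbations uniformly in the horizon. Scheduling-dimension reduction is also studied for linear parameter-varying systems (Olucha et al., 2024). These works analyze particular reductions or perturbations. They do not give limits that hold for all deep models with a prescribed scheduling dimension.

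### 2.2 Expressivity and Lower Bounds

Sarrof et al. (2024) show that input-dependent gates implement flip-flop memories, and our hard instances are banks of such memories. Huang et al. (2025) separate selective from time-invariant layers in function approximation. Zubić et al. (2026) prove multi-layer memory lower bounds for function composition. Their model permits arbitrary affine updates, so their bounds do not depend on $R$.

Constructing indistinguishable inputs one layer at a time is an idea used for Transformers by Chen et al. (2025). Our sampling step adapts the merge-and-reduce method of Chazelle & Matoušek (1996). Our construction uses block summaries (Bentley & Saxe, 1980), the cumulative-sum form of a linear recurrence (Heinsen, 2023), cover-free families (Kautz & Singleton, 1964), and a moment test from data streams (Ganguly, 2007).

## 3 Preliminaries

A *Mamba layer* receives $x_1,\dots,x_L\in[-1,1]^D$. It forms $B_t=W_Bx_t$ and $C_t=W_Cx_t$ in $\mathbb R^N$, the scheduling signal $\rho_t=W_\rho x_t\in\mathbb R^R$, and $\Delta_t=\operatorname{softplus}(W_\Delta\rho_t+b_\Delta)$. From zero initial states,

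$$h_{t,d,n}=e^{a_{d,n}\Delta_{t,d}}h_{t-1,d,n}+\Delta_{t,d}B_{t,n}x_{t,d},\qquad y_{t,d}=C_t^\top h_{t,d}+D_d^{\rm skip}x_{t,d},\tag{1}$$

where $a_{d,n}<0$. We call a pair $(d,n)$ a *mode*. Let $\Lambda\ge2$ bound $|a_{d,n}|\Delta_{t,d}$, $|\Delta_{t,d}B_{t,n}x_{t,d}|$, and $\|C_t\|_1$ over all inputs. Such a bound can be read from the parameters.

Information is measured in bits. Vector inequalities, exponentials, products $\odot$, minima $\wedge$, and shifts by scalars act coordinatewise.

## 4 Trading Scheduling Dimension for State and Depth

We first define the competing models and state the trade-off. We then explain the mechanisms behind its two sides.

### 4.1 Models with Reduced Scheduling Dimension

A *stack* of depth $\ell$, size $S$, scheduling dimension $r$, and window $K\ge1$ has states $h_t^1,\dots,h_t^\ell\in\mathbb R^S$. Its *$j$-configuration* $z_t^j$ consists of $t$ and the last $K$ values of $x,h^1,\dots,h^j$, including those at time $t$. Values at times $t\le0$ are zero. The stack evolves as

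$$\begin{aligned}h_t^j&=e^{-\gamma_t^j}\odot h_{t-1}^j+u^j(z_t^{j-1})+\xi_t^j,\qquad \widehat y_t=\psi(z_t^\ell),\\ \gamma_{t,i}^j&=\lambda_i^j\operatorname{softplus}\big(\langle w_i^j,\rho^j(z_t^{j-1})\rangle+\beta_i^j\big).\end{aligned}\tag{2}$$

Here $\lambda_i^j>0$, $w_i^j\in\mathbb R^r$, and $\rho^j,u^j,\psi$ are arbitrary Borel maps. We call $\gamma_t^j$ a *decay vector*. The term $\xi_t^j$ models numerical error.

**Definition 1** (Simulation). A run is *admissible* if $\|\xi_t^j\|_\infty\le2^{-p}$ for all $t,j$. A stack *simulates* a Mamba layer with error $\varepsilon$ and precision $p\in\mathbb N$ if every admissible run on every input satisfies $\|h_t^j\|_\infty\le2^p$ and $\|y_t-\widehat y_t\|_\infty\le\varepsilon$ for all $t\le L$ and all $j$.

Every network of $\ell$ Mamba-1 blocks with convolution width $w$ is a stack with $K=\ell(w-1)+1$. This includes normalization, gating, residual connections, MLPs, and positional encodings. Its size is the number of channels times the state order. Conversely, each layer of equation 2 is an instance of the recurrence in equation 1 with $N=1$, preceded by a map that supplies $\rho$, a constant, and the values $u_i/\Delta_i$.

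Logarithmic precision covers Lipschitz networks with polynomially bounded constants. Suppose that $\rho^j,u^j,\psi$ are $\Lambda$-Lipschitz in the sup norm, $\|u^j\|_\infty\le\Lambda$, and $\lambda_i^j\|w_i^j\|_1\le\Lambda$. Then the states are bounded by $2\Lambda L$. The largest deviation $E_j$ that noise causes in the first $j$ layers satisfies $E_j\le3\Lambda^3L^2E_{j-1}+L2^{-p}$. Hence $p=O(\ell\log(\Lambda L/\varepsilon))$ adds at most $\varepsilon$ to the noiseless error.

Some restriction on precision is necessary. With exponentially large numbers, two cumulative sums compute equation 1 (Heinsen, 2023).

### 4.2 Joint Trade-Off Analysis

Let $F_1(a):=L$, and let $F_r(a):=\min\{L,\lceil a/(r-1)\rceil\}$ for $r\ge2$.

**Theorem 1** (State–scheduling–depth trade-off). *Fix $\ell$ and $K$. There is a constant $c=c(\ell,K)$ such that the following hold for stacks of any scheduling dimension $r\ge1$.*

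*(a) Let $\ell\ge2$ and $0<\varepsilon\le1/2$. Every Mamba layer is simulated with error $\varepsilon$ and precision $p\le c\log_2(\Lambda L/\varepsilon)$ by a stack of size*

$$S\le c\,p^2\,DN\,F_r(DN)^{1/\ell}.\tag{3}$$

*The stack is built from the parameters alone, and only its last layer has a nonconstant step size.*

*(b) Let $2\le R\le D/4$, $\theta:=p+2\lceil\log_2(DL)\rceil+10$, and $D\ge c\theta^6$. There is a Mamba layer with $D$ channels, $N=1$, and scheduling dimension $R$ such that every stack simulating it with error $1/2$ and precision $p$ satisfies*

$$D+S\ge\frac{D\,F_r(R)^{1/\ell}}{c\,\theta^8}.\tag{4}$$

*(c) In the setting of (b), let $\ell=1$ and $r\le R/(c\theta)$. Then there is such a layer for which $D+S\ge DL/(c\theta)$.*

The hard layers have weights polynomial in $D$ and $\log L$. Parts (b) and (c) apply however the stack was obtained, including by calibration, fine-tuning, or training from scratch. Appendix A provides the proof.

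### 4.3 Scheduling Dimension as a Limit on Forgetting

The hard layer maintains registers that the input overwrites selectively. A layer in equation 2 cannot read its own state, so it cannot move a value that is still needed. It frees memory only through decay, and it must do so without destroying the values of registers that have not been overwritten.

We count the decay patterns available for this purpose. Over $L'$ steps, dimension $r$ provides about $rL'$ bits of choice. Dimension one provides only polylogarithmically many bits over the whole horizon, because every gate is monotone in the same scalar. With too few bits, there is a small set of values that the layer cannot retain better than it retains a typical value. The input keeps those values relevant while writing enough other data to exhaust the memory.

This produces inputs that the layer confuses, and they serve as building blocks for the next layer. Each layer multiplies their length by about $S/D$, which gives the exponent $1/\ell$.

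### 4.4 One-Shot Conversion

A second scheduling coordinate removes the monotonicity obstruction, because one coordinate can act as an address.

**Lemma 1** (Addressing). *Let $r\ge2$ and $\mu>0$. Label gates by an integer address $g$ and a lane $a\in\{1,\dots,r-1\}$, and give them weights $w=(g,e_a)$ and biases $\beta=-2\mu g^2$. For every address $g_0$ and every set of lanes, some $\rho\in\mathbb R^r$ makes $\langle w,\rho\rangle+\beta$ equal to $\mu$ on those lanes of $g_0$ and at most $-\mu$ on all other gates.*

*Proof.* Put $s_a=1$ on the chosen lanes and $s_a=-1$ otherwise. For $\rho=\mu\big(4g_0,(s_a-2g_0^2)_a\big)$, we have $\langle w,\rho\rangle+\beta=\mu\big(s_a-2(g-g_0)^2\big)$. □

In our construction, the first $\ell-1$ layers summarize progressively longer blocks of recent input. The last layer stores the summaries and visits its memory cyclically, clearing obsolete entries of $r-1$ modes at a time. The stack only needs enough spare memory to last one cycle, whose length is about $DN/(r-1)$.

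## 5 Consequences for Model Reduction

Fix $N$, $\ell$, and $K$. Let $L$, $\Lambda$, and $1/\varepsilon$ be bounded by a sufficiently large fixed power of $D$, and let $p$ be a sufficiently large multiple of $\log D$. Let $S^\star$ be the least size that suffices for all such layers with scheduling dimension $R$, where $2\le R\le D/4$.

Table 1: The overhead $1+S^\star/D$, up to polylogarithmic factors. Each entry is both an upper and a lower bound. The marked entry assumes $R=\Theta(D)$.

| Depth | $r=1$ | $2\le r\le R/(c\theta)$ | $r\ge R$ |
|---|---|---|---|
| $\ell=1$ | $L$ | $L$ | $1$ |
| $\ell\ge2$ | $L^{1/\ell}$ | $\min\{L,R/r\}^{1/\ell}$ † | $1$ |

The last column uses the layer itself, and the other upper bounds for $\ell=1$ use the block summaries in Appendix A.1. The remaining bounds are Theorem 1. The scaling $R=\Theta(D)$ is the usual one: the models in Anonymous (2026) have $R=D/32$ or $R=D/8$.

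**Can state order replace scheduling dimension?** Within one layer, in the worst case, it can do so only by nearly storing the input. With $\ell\ge2$ layers and $r\ge2$, dividing $R$ by $f\le L$ multiplies the state by about $f^{1/\ell}$.

**How should scheduling dimension be allocated?** The lower bound grants dimension $r$ to every layer, whereas the construction uses it only in the last. For this simulation problem, placing the whole budget in the last layer is therefore optimal up to logarithmic factors.

## 6 Conclusion

We determined the worst-case exchange rate between scheduling dimension, state, and depth under the usual scaling of Mamba. Two is the smallest scheduling dimension that avoids a polynomial dependence on the horizon.

The results are asymptotic and concern worst-case layers and inputs, so trained layers may be much easier to reduce. The conversion establishes what is attainable and is not a practical compression method. Its tokenwise maps still evaluate the original projections, along with $O(S)$ arithmetic operations, exponentials, and roundings. They also use the position $t$, which an additional one-state layer can supply. The sharp dependence on $N$ remains open, as does the gap between equations 3 and 4 when $\ell,r\ge2$ and $R\ll D$.

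# A Theoretical Details

## A.1 Proof of Theorem 1(a)

Each mode obeys $h_t=e^{-\alpha_t}h_{t-1}+v_t$, where $\alpha_t\in[0,\Lambda]$ and $v_t\in[-\Lambda,\Lambda]$ are functions of $x_t$. It suffices to recover each $h_t$ within $\varepsilon/\Lambda$. Set

$$Y:=\Lambda L,\qquad \omega:=\lceil4\ell LY\Lambda/\varepsilon\rceil^{-1},\qquad V:=L(Y+1)^2/\omega,$$

and let $p$ be the least integer with $2^p>32LV/\omega^2$. Round each $\alpha_t$ down to a multiple of $\omega$. This changes $h_t$ by at most $LY\omega$, and we use the rounded recurrence from now on.

**Exact storage.** We use two kinds of state, each representing multiples of $\omega$ of magnitude at most $V$.

A *buffer* receives a new value periodically, at known times. Give it a constant decay whose factor over one period is $\vartheta:=\omega/(8V)$. To read it, undo the decay since the last write. Older values contribute at most $2V\vartheta=\omega/4$, and noise contributes at most $L2^{-p}/\vartheta<\omega/4$. Rounding therefore recovers the latest value exactly.

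An *accumulator* sums its inputs. At each step it either holds, with $\gamma\le e^{-2p}$, or is cleared, with $\gamma\ge2p$. In both cases the step differs from the ideal operation by at most $2^pe^{-2p}+2^{-p}\le2^{1-p}$. The total deviation is below $\omega/2$, so it too is read exactly. By induction on $t$, all states stay below $2V+1\le2^p$.

**Block summaries.** The steps in an interval $I$ act on a mode as $h\mapsto e^{-\alpha_I}h+v_I$. Call $(\alpha_I,v_I)$ the *summary* of $I$. Summaries of adjacent intervals compose.

Fix an integer $k$, and call the intervals $(sk^j,(s+1)k^j]$ *level-$j$ blocks*. Layer $j$ uses $2k$ buffers per mode to keep the summaries of the last $k$ completed level-$(j-1)$ blocks. When a level-$j$ block ends, its summary is computed from layer $j$ and passed upward. We round $v_I$ toward zero to a multiple of $\omega$ when storing it. The numbers $\alpha_I$ are exact, so rounding errors are never amplified, and their total over $\ell$ levels is at most $\ell L\omega$.

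Layers $1,\dots,j$ determine the summary from the previous multiple of $k^j$ to the present. Taking $k=\lceil L^{1/\ell}\rceil$ and using all $\ell$ layers gives size $2DN\lceil L^{1/\ell}\rceil$, for every $\ell\ge1$. This routine scheme handles the case $F_r(DN)=L$. For the other case we have $r\ge2$, and we use it only in layers $1,\dots,\ell-1$.

**Records and keys.** Put $m:=\lceil DN/(r-1)\rceil$. For integers $-1\le\nu\le Y+1$, choose sets $\mathcal F(\nu)\subseteq\{1,\dots,U\}$ such that none is contained in a union of at most four others. Uniformly random sets violate each of these $O(Y^5)$ requirements with probability at most $(31/32)^U$, so $U=O(\log Y)$ suffices.

Let $k$ be the least multiple of $U$ with $k^\ell\ge mU$. Put $t_i:=ik^{\ell-1}$, and call $[t_i,t_{i+1})$ *period $i$*.

Add to layer 1 an accumulator for $\sum_{s\le t}\alpha_s$. Together with the summaries, it determines $T_i:=\sum_{s\le t_i}\alpha_s$ throughout period $i$. With $\Gamma:=\ln(1/\omega)$, define the *key* $\kappa_i:=\lfloor T_i/\Gamma\rfloor$. At time $t_i$, $i\ge1$, the last layer receives *record $i$*. It has key $\kappa_i$ and value

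$$f_i:=e^{T_i-\Gamma\kappa_i}\,v_{(t_{i-1},t_i]},$$

rounded toward zero to a multiple of $\omega$. Up to the total rounding error $\ell L\omega$,

$$h_{t_i}=\sum_\nu e^{\Gamma\nu-T_i}\sum_{i'\le i:\ \kappa_{i'}=\nu}f_{i'}.\tag{5}$$

Records with key at most $\kappa_i-2$ have $T_i-T_{i'}\ge\Gamma$, so they contribute at most $Y\omega$ in total. It remains to recover the inner sums for $\nu\in\{\kappa_i-1,\kappa_i\}$.

**The selective layer.** Each mode has $U$ banks of $k$ slots, and each slot has four accumulators. Record $i$ adds $(f_i,1,\kappa_i,\kappa_i^2)$ to slot $i\bmod k$ of every bank in $\mathcal F(\kappa_i)$. All these sums are bounded by $V$.

Split the modes into $m$ groups of at most $r-1$. Apply Lemma 1 with $\mu=2p$ and $\lambda=1$, using one address for each pair of a group and a bank index, and one lane for each mode of the group. Give each group $U$ consecutive addresses, and select address $t\bmod mU$ at time $t$. During period $i$, clear an addressed bank exactly when it lies outside $\mathcal F(\kappa_i)\cup\mathcal F(\kappa_i-1)$, for the key $\kappa_i$ of its mode.

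Since $U$ divides $k^{\ell-1}$, each visit to a group lies within one period. Since $k^\ell\ge mU$, any $k$ consecutive periods contain a visit to every group.

Fix $\nu\in\{\kappa_i-1,\kappa_i\}$. Call a slot *pure* if all records in it have key $\nu$. Purity can be tested, because the accumulators determine $\sum(\kappa_{i'}-\nu)^2$ over the slot. For each slot index, read the value sum of a pure copy in a bank of $\mathcal F(\nu)$, or zero if there is none. We claim that these readings add up to the inner sum in equation 5.

This is immediate if no record has key $\nu$. Otherwise let $i_0$ be the first such record. All keys since then lie in $\{\nu,\nu+1\}$, so no bank of $\mathcal F(\nu)$ has been cleared since then. Each of these banks thus contains every record with key $\nu$, and it suffices to find a pure copy of each slot.

Let $i^*<i_0$ be the last earlier period with a visit to this mode, or $0$ if there is none. At the end of period $i^*$, all banks outside $\mathcal F(\kappa_{i^*})\cup\mathcal F(\kappa_{i^*}-1)$ are empty. If $i^*\ge1$, both keys are less than $\nu$; if $i^*=0$, every bank is empty. Since $i_0-i^*\le k$, at most one record strictly between $i^*$ and $i_0$ uses a given slot index. Denote its key by $\nu'<\nu$. A copy of this slot can then be impure only in

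$$\mathcal F(\kappa_{i^*})\cup\mathcal F(\kappa_{i^*}-1)\cup\mathcal F(\nu')\cup\mathcal F(\nu+1),$$

with inapplicable terms omitted. This union does not contain $\mathcal F(\nu)$, which proves the claim.

Composing equation 5 with the summary of $(t_i,t]$ gives $h_t$ within $(LY+\ell L+Y)\omega\le\varepsilon/\Lambda$. Each layer uses at most $4kU\le8U^2m^{1/\ell}$ states per mode, and $U=O(p)$. This proves equation 3. □

## A.2 Ingredients for the Lower Bounds

Both lower bounds are trivial if $S>DL$. We therefore assume $S\le DL$, so that $\theta\ge p+\log_2(SL)+10$. Set $P:=4\theta$ and $\eta:=1/(200\theta)$.

We use two classical facts.

- The mean of $k$ samples from a population in $[0,1]$, drawn with or without replacement, exceeds the population mean by $\eta'$ with probability at most $e^{-2k\eta'^2}$ (Hoeffding, 1963).
- A set of more than $\sum_{i<d}\binom\nu i$ vectors in $\{\pm1\}^\nu$ realizes all sign patterns on some $d$ coordinates (Sauer, 1972).

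**The register layer.** Given $G\le D/2$, form $G$ *registers* of $b:=\lfloor D/(2G)\rfloor$ channels each, so that $Gb\ge D/4$. Use $R$ further input coordinates, suitably scaled, for $\rho_t$, and fix one more at $1$. Take $N=1$, $a_{d,1}=-1$, zero skip terms, $\mu:=\ln(20L)$, $B_t=1/\operatorname{softplus}(\mu)$, and $C_t=1$. Gate the registers by Lemma 1 in dimension $R$, with $m_0:=\lceil G/(R-1)\rceil$ addresses.

A token *writes* a register by selecting it and placing signs in its channels. The channels of unselected registers receive zero, and a fixed *idle* token selects nothing. Any set of registers can be written in $m_0$ steps.

A write multiplies the old state by at most $1/(20L)$ and adds $\pm1$. All other steps together multiply it by at least $e^{-1/20}$. Hence each written channel outputs its last written sign with magnitude at least $0.85$. A simulation with error $1/2$ must reproduce that sign.

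**Counting decay patterns.** Let $\mathcal H(L')$ be the least number with the following property. For each layer of the stack there is a set $\Sigma$ of at most $2^{\mathcal H(L')}$ vectors such that every sum $\tau$ of at most $L'$ decay vectors of that layer satisfies

$$\sigma\le\tau\wedge P\le\sigma+1\quad\text{for some }\sigma\in\Sigma.\tag{6}$$

Let $\widetilde\gamma$ denote $\gamma\wedge P$ rounded down to multiples of $1/(2L)$. For any sum $\tau=\sum_t\gamma_t$ of at most $L$ terms,

$$\Big(\sum_t\widetilde\gamma_t\Big)\wedge P\le\tau\wedge P\le\Big(\sum_t\widetilde\gamma_t\Big)\wedge P+\tfrac12.\tag{7}$$

**Lemma 2** (Number of decay patterns). *In each layer, $\widetilde\gamma$ takes fewer than $2^{2\theta r}$ values. For $L'\le L$, we have $\mathcal H(L')\le2\theta rL'$. If $r=1$, then also $\mathcal H(L')\le36\theta^3$.*

*Proof.* Since softplus is increasing, $\widetilde\gamma$ is determined by the membership of $\rho$ in $2SLP$ halfspaces of $\mathbb R^r$. There are at most $(2SLP+1)^r<2^{2\theta r}$ membership patterns. Padding short sequences with zero vectors and applying equation 7 gives the general bound.

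Let $r=1$, and consider the states with $w_i\ge0$. Sort the scheduling values as $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$. For $u>0$, put $f_i(u):=\widetilde\gamma_i(\rho_{(\lceil u\rceil)})$, extended by zero beyond the end of the sequence. Each $f_i$ is nonincreasing, is constant on $(0,1]$, and has integral $\sum_t\widetilde\gamma_{t,i}$. Let $u_{-1}:=0$ and $u_s:=(1+1/(2P))^s$ for $s\ge0$. Comparing lower and upper Riemann sums gives

$$A_i:=\sum_{s\ge0}(u_s-u_{s-1})f_i(u_s)\le\int_0^\infty f_i\le\Big(1+\frac1{2P}\Big)A_i.$$

By equation 7, $\sigma_i:=A_i\wedge P$ satisfies equation 6. All these $\sigma_i$ are determined by the rounded vectors at the points $u_s\le L$, of which there are at most $1+2P\log_2L\le9\theta^2$. For states with $w_i<0$, reverse the order. The total description has at most $2\cdot9\theta^2\cdot2\theta$ bits. □

**Measuring retained information.** Let $\Xi\sim\mathcal N(0,\delta^2I_S)$ with $\delta:=2^{-p}/(10\sqrt S)$, independent of everything else. By Chebyshev's inequality,

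$$\Pr[\|\Xi\|_\infty>2^{-p}]\le0.01.\tag{8}$$

**Lemma 3** (Noisy observation). *Let $X$, $W$, and $h\in[-2^p,2^p]^S$ be finitely valued random variables, and let $\phi(\tau):=I(X;\,e^{-\tau}\odot h+\Xi\mid W)$. Then $\phi$ is nonincreasing in each coordinate. For $0\le a\le2\theta$,*

$$\phi\big((\tau\wedge P)-a\big)\le\phi(\tau-a)+\eta,\qquad\phi(-a\mathbf1)\le2SP.\tag{9}$$

*Proof.* An observation with larger $\tau$ can be generated from one with smaller $\tau$ by scaling and adding independent Gaussian noise. This gives monotonicity.

A coordinate with signal amplitude at most $A$ adds at most $\frac12\log_2(1+A^2/\delta^2)\le A^2/\delta^2$ bits, whatever else is observed. In the first inequality of equation 9, the two observations agree where $\tau_i\le P$. The other coordinates have amplitude at most $2^pe^{-2\theta}$. Together they add at most $100S^216^pe^{-4\theta}\le100\cdot16^{\theta-10}e^{-4\theta}\le\eta$ bits. In the second inequality, every coordinate has $A^2/\delta^2\le e^{2P}$ and so contributes at most $2P$ bits. □

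## A.3 Proof of Theorem 1(b)

**Proposition 1** (Few decay patterns force collisions). *There is $c_1=c_1(\ell,K)$ with the following property. Suppose that a stack simulates the register layer with error $1/2$ and precision $p$, and put $L^*:=m_0\lceil c_1\theta^2(1+S/D)\rceil^\ell$. Then*

$$L^*>L\qquad\text{or}\qquad G<c_1\theta^3\big(1+\mathcal H(L^*)\big).$$

*Proof.* Suppose that both alternatives fail. Set

$$n:=\lfloor G/(18\ell\theta)\rfloor,\qquad k:=8n,\qquad b_j:=\lceil b/8^j\rceil.$$

For large $c_1$, we have $n\ge1$, $k\ge G/(5\ell\theta)$, and $\mathcal H(L^*)\le k\eta^2$.

Let $q\ge0$ be the least integer with $2^qkb_\ell\ge100SP$. Then $2^q\le1+200SP/(kb_\ell)$, and in particular $q\le2\theta$. Put $M:=8\cdot2^q$, $L_0:=m_0+K$, and $L_{j+1}:=ML_j+K$. Since $kb_\ell\ge D/(20\ell8^\ell\theta)$, a large $c_1$ gives $L_\ell\le L^*\le L$.

A *$j$-bundle* from a given $j$-configuration, on a register set $J$, consists of $n$ registers in $J$, $b_j$ marked channels in each, and one continuation for each sign pattern on the marked channels. A continuation specifies $L_j$ tokens and admissible noise in layers $1,\dots,j$. We require that

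- each continuation writes only to $J$;
- its last writes to the marked channels give its sign pattern;
- all continuations end in the same $j$-configuration.

We show by induction that a $j$-bundle exists from every $j$-configuration reached by an admissible run at a time $t\le L-L_j$, on every $J$ with $|J|\ge n(1+17\theta j)$. For $j=\ell$, starting at time zero, this gives two runs with the same output and opposite signs in a marked channel. That is a contradiction.

For $j=0$, write $n$ registers of $J$ in all possible ways and append $K$ idle tokens. Now assume the claim for $j$. Fix a starting $(j+1)$-configuration and a set $J$ as in the claim for $j+1$.

**Step 1: a sequence of bundles.** We concatenate $M$ successive $j$-bundles. This is well defined because the final $j$-configuration of a bundle does not depend on the continuation used. An *item* is a pair consisting of one of these bundles and one of its $n$ registers. Order the items by bundle, and arbitrarily within a bundle.

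Each successive group of eight bundles supplies $k$ items, which form a *sample of height $0$*. Whenever two samples of height $a$ are present, we replace them by a sample of height $a+1$ consisting of $k$ of their $2k$ items. Step 2 specifies the choice.

Each new bundle is constructed on $J$ with the registers of all present samples, and of the unfinished group, removed. Fewer than $(q+1)k\le17\theta n$ registers are removed, so the induction hypothesis applies. At the end, one sample $Q$ of height $q$ remains. Its items have distinct registers, and none of these is written after the item's own bundle.

Give the items independent uniform values $X_y\in\{\pm1\}^{b_j}$. These values select one continuation in each bundle. Let $h_s$ be the state of layer $j+1$ after bundle $s$, with no noise added to that layer. The bundles and samples do not depend on the realized values.

**Step 2: choosing the samples.** Let $\Sigma$ satisfy equation 6 for layer $j+1$ and length $L^*$, with $\log_2|\Sigma|\le k\eta^2$. Suppose that two samples of height $a$, with union $\mathcal U$, are merged after bundle $s$. For $y\in\mathcal U$, define

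$$\phi_y(\tau):=b_j^{-1}I\big(X_y;\ e^{-\tau}\odot h_s+\Xi\ \big|\ X_{y'}\text{ for all }y'>y\text{ in bundles }1,\dots,s\big)\in[0,1].$$

These functions depend only on the bundles already constructed. By Hoeffding's inequality and $|\Sigma|e^{-2k\eta^2}<1$, some $k$-element subset $\mathcal U'$ satisfies

$$\operatorname*{avg}_{y\in\mathcal U'}\phi_y(\sigma+1-q+a)\le\operatorname*{avg}_{y\in\mathcal U}\phi_y(\sigma+1-q+a)+\eta\qquad\text{for all }\sigma\in\Sigma.\tag{10}$$

We take $\mathcal U'$ as the new sample.

**Step 3: the final state reveals little about $Q$.** For the completed sequence, put

$$\Phi_y^a:=b_j^{-1}I\big(X_y;\ e^{q-a}h_M+\Xi\ \big|\ X_{y'}\text{ for all }y'>y\big).$$

Consider the merge in Step 2. The coefficients of layer $j+1$ depend only on $j$-configurations. Hence $h_M=e^{-\tau}\odot h_s+v$, where $\tau$ and $v$ are functions of the items after bundle $s$ alone. Those items are independent of the earlier ones, so

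$$\Phi_y^{a'}=\mathbb E\,\phi_y(\tau-q+a')\qquad\text{for }y\in\mathcal U\text{ and }0\le a'\le q.$$

For each value of $\tau$, choose $\sigma$ as in equation 6. Lemma 3 gives

$$\phi_y(\tau+1-q+a)\le\phi_y(\sigma+1-q+a)\le\phi_y\big((\tau\wedge P)-q+a\big)\le\phi_y(\tau-q+a)+\eta.$$

Combining this with equation 10 and taking expectations yields

$$\operatorname*{avg}_{\mathcal U'}\Phi^{a+1}\le\operatorname*{avg}_{\mathcal U}\Phi^a+2\eta.$$

By the chain rule and equation 9, the sum of $\Phi_y^0$ over all $2^qk$ items is at most $2SP/b_j$. Iterating over the heights gives

$$\operatorname*{avg}_Q\Phi^q\le\frac{2SP}{2^qkb_j}+2q\eta\le0.04.$$

Let $Z:=h_M+\Xi$ and $\nu:=kb_j$. Conditioning on further independent items cannot decrease the information between an item and $Z$. The chain rule therefore gives $I(X_Q;Z)\le b_j\sum_{y\in Q}\Phi_y^q\le0.04\nu$.

**Step 4: an exact collision.** Let $A$ be the largest number of values of $X_Q$ that occur with $h_M$ in a single cube of sup-radius $2^{-p}$. Condition on the event in equation 8, whose indicator has entropy below $0.081$. This gives

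$$0.96\nu\le H(X_Q\mid Z)\le0.081+\log_2A+0.01\nu.$$

Since $\nu\ge8$, we obtain $A\ge2^{0.93\nu}$. On the other hand, $\sum_{i<\nu/4}\binom\nu i\le2^{0.82\nu}$. By Sauer's lemma, the runs ending in one cube realize all patterns on some $\nu/4$ coordinates of $X_Q$.

At least $k/8=n$ items contain at least $b_j/8$ of these coordinates each, since otherwise their total number would be below $\nu/4$. Mark $b_{j+1}$ of the coordinates in each of $n$ such items. For each pattern on them, select one run ending in the cube.

In the last step of each selected run, add admissible noise to layer $j+1$ that moves its state to the center of the cube. Then append $K$ idle tokens without noise. All selected runs now end in the same $(j+1)$-configuration after $L_{j+1}$ steps. They form the required bundle. □

*Proof of Theorem 1(b).* For $r\ge2$, take $G=R-1$, so that $m_0=1$. Proposition 1 and Lemma 2 give

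$$L^*\ge\min\{L,\ (R-1)/(3c_1\theta^4r)\}.$$

Since also $L^*\ge1$, taking $\ell$th roots proves equation 4.

For $r=1$, take $G=\lceil37c_1\theta^6\rceil$, which is at most $D/2$ for large $c$. If $L^*\le L$, Lemma 2 excludes both alternatives of Proposition 1. Hence $L^*>L$. Since $m_0\le G$, equation 4 follows again. □

## A.4 Proof of Theorem 1(c)

Take $G=R-1$ and $g:=2\theta r(K+1)+3$. For large $c$, we have $g\le G/32$ and $G\ge200$. Describe a token by a set of registers to write and a vector $v\in\{\pm1\}^{Gb}$, whose entries outside that set are ignored. A *uniform token* has a uniformly random description.

A *round* is one token followed by $K$ idle tokens. We use $M:=\lfloor(L-K)/(K+1)\rfloor$ rounds; the claim is trivial if $M<1$. Since $\ell=1$, the affine state update in round $s$ depends only on $s$ and its token.

Call two descriptions *$s$-equivalent* if they produce the same rounded decay vectors throughout round $s$. By Lemma 2 there are at most $2^{g-3}$ classes. Call a class *large* if its probability is at least $2^{-g}$. For each $s$, a uniform token lies in a large class with probability at least $7/8$. By Markov's inequality, with probability at least $3/4$ it does so for at least half of the rounds. With probability at least $1/2$, the set $J$ of registers it leaves unwritten has $|J|\ge G/2$. Fix a token $x^*$ with both properties.

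**Upper bound on information.** Draw $X_1,\dots,X_M$ independently, with $X_s$ uniform in the $s$-class of $x^*$. Let $h_s$ be the noiseless state after round $s$. By the chain rule and equation 9, some round $s$ with a large class satisfies

$$I(X_s;\ e\,h_M+\Xi\mid X_{s+1},\dots,X_M)\le4SP/M.$$

With $\phi(\tau):=I(X_s;e^{-\tau}\odot h_s+\Xi)$, the left side equals $\mathbb E\,\phi(\tau-1)$, where $\tau$ is the total decay after round $s$.

Now use $x^*$ in every round after $s$. Let $\tau^*$ be the resulting total decay after round $s$, and let $Z$ be the resulting final state plus $\Xi$. The rounded decay vectors are unchanged, so equation 7 gives $\tau^*\ge(\tau\wedge P)-1$. Lemma 3 then yields

$$I(X_s;Z)=\phi(\tau^*)\le4SP/M+1.\tag{11}$$

**Lower bound on information.** Starting from state $Z$, run $K$ idle steps, and let $\widehat v(Z)$ be the signs of the output. Whenever $\|\Xi\|_\infty\le2^{-p}$, this completes an admissible run. In that case $\widehat v(Z)$ agrees with $X_s$ on every register of $J$ that $X_s$ writes.

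Let $E$ be the event that this agreement holds and that $X_s$ writes at least $G/8$ registers of $J$. Because the class is large, Hoeffding's inequality shows that the latter condition fails with probability at most $2^ge^{-G/16}\le0.01$. Thus $\Pr[E]\ge0.98$.

If $X_s$ and $Z$ were independent with the same marginals, $E$ would have probability at most $2^{g-Gb/8}\le2^{-3Gb/32}$. Data processing for relative entropy gives

$$I(X_s;Z)\ge0.98\cdot\frac{3Gb}{32}-1\ge\frac{Gb}{16}+1.$$

Together with equation 11 and $Gb\ge D/4$, this yields $S\ge MD/(256P)$, which proves (c). □
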